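\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{The Lagrange Process of a Convex Vector Program is Generically a Linear Operator Exactly up to Three Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia-Casta\~no and Melguizo Padial replaced the linear multiplier of convex vector programming by a closed convex process. We determine when this process generically reduces to a linear operator. With at most three objectives it does so, for almost every right-hand side, at all minimal points at once. With at most five objectives, for almost every right-hand side, each minimal point has one linear multiplier that serves all its supporting weights. With four and six objectives, respectively, these statements can fail for every right-hand side. The positive results need no smoothness and allow infinitely many constraints. Both thresholds follow from a sharp formula for the Hausdorff dimension of the set of right-hand sides at which some weight has more than one multiplier. Each additional objective adds one half to this dimension, until the whole space is filled.

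\medskip
\noindent\textbf{AMS classification:} 90C29, 90C25, 90C31, 52A20, 28A78
\end{abstract}

\section{Introduction and Main Results}

In scalar convex programming a Lagrange multiplier removes the constraints, and it also measures how the optimal value responds to a change of the right-hand side. The second role is unambiguous only when the multiplier is unique. This is the case for almost every right-hand side, because the optimal value is a convex function and convex functions are generically differentiable \cite{Mazur,Aronszajn}. With $m$ constraints, a theorem of Anderson and Klee \cite{AK}, refined by Zaj\'i\v{c}ek \cite{Zajicek}, says more: the right-hand sides with a $d$-dimensional set of multipliers form a set of dimension at most $m-d$.

In vector programming the optimal value is a set, and its sensitivity is usually described by set-valued derivatives; see Tanino \cite{Tanino} and Shi \cite{Shi}. In \cite{GM1}, Garc\'ia-Casta\~no and Melguizo Padial made the multiplier set-valued too. They attached to each minimal point a closed convex process, the Lagrange process, and proved a multiplier rule for it. They later identified this process, up to a sign, with the contingent derivative of the upper image \cite[Theorem 5.5]{GM2}, and they have recently carried process multipliers over to nonconvex programs \cite{GM3}.

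Their work raises a basic question. Does the Lagrange process differ from a linear operator only for exceptional right-hand sides, as in the scalar case, or is its set-valued nature unavoidable? The scalar theory does not decide this. It applies to each weighted sum of the objectives, but there is a continuum of weights, each with its own exceptional set. For sufficiently smooth or semialgebraic data, theorems of Sard type give generic regularity at all feasible points simultaneously \cite{SR,BHP}. We know of no earlier answer under convexity alone. We show that the answer depends on the number of objectives and not on the number of constraints.

Let $Y$ be a normed space of finite dimension $p\geq1$ and $Z\neq\{0\}$ a separable Banach space, ordered by convex cones $Y_+$ and $Z_+$ with non-empty interior. Let $\Omega$ be a non-empty convex subset of a vector space, let $f:\Omega\to Y$ be $Y_+$-convex, and let $g:\Omega\to Z$ be $Z_+$-convex. Consider the programs
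\[
\text{Min } f(x)\quad\text{such that}\quad x\in\Omega,\ g(x)\leq z. \tag*{$(P(z))$}
\]
We write $W(z):=\{f(x):x\in\Omega,\ g(x)\leq z\}$. The Slater condition holds exactly for $z$ in the open convex set $S:=g(\Omega)+\operatorname{Int}Z_+$. A \emph{weight} is a functional $\lambda\in Y^*$ which is non-negative on $Y_+$. For $z\in S$ and $y\in\overline{W(z)}$ we denote by
\begin{itemize}
\item $K(z,y)$ the cone of weights which attain their minimum over $\overline{W(z)}$ at $y$;
\item $M(z,\lambda)\subset Z^*$ the set of classical Lagrange multipliers of the scalar program with objective $\lambda\circ f$ and the constraints of $(P(z))$;
\item $L_{z,y}:Z\rightrightarrows Y$ the Lagrange process of $(P(z))$ at $y$, recalled in Section \ref{sec:prelim}.
\end{itemize}
We say that $L_{z,y}$ is of \emph{operator type} if there is a continuous linear $T:Z\to Y$ with
\[
L_{z,y}(u)=Tu+L_{z,y}(0)\qquad\text{for all }u\in Z.
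\]
This means that a perturbation $u$ of the right-hand side moves the upper image near $y$, to first order, by the translation $-Tu$. A weaker property is the existence of a \emph{universal multiplier} at $(z,y)$, that is, a continuous linear $T:Z\to Y$ with $\lambda\circ T\in M(z,\lambda)$ for every $\lambda\in K(z,y)$. Finally, a subset of $Z$ is \emph{negligible} if it is meagre and null for every Gaussian measure with full support. In $\R^m$ this means meagre and Lebesgue null.

\begin{theorem}\label{thm:main}
In the above setting the following statements hold.
\begin{itemize}
\item[(i)] If $p\leq3$, then for all $z\in S$ outside a negligible set, $L_{z,y}$ is of operator type for every $y\in\overline{W(z)}$.
\item[(ii)] If $p\leq5$, then for all $z\in S$ outside a negligible set, there is a universal multiplier at $(z,y)$ for every $y\in\overline{W(z)}$.
\item[(iii)] Let $m\geq1$ and $p\geq4$ (resp.\ $p\geq6$), and give $Z=\R^m$ and $Y=\R^p$ their usual orders. There is a program with $\Omega\subset\R^{m+p}$ closed, $f$ and $g$ linear, and $S=\R^m$, such that for every $z\in\R^m$ some positive properly minimal point $y$ of $(P(z))$ has a Lagrange process which is not of operator type (resp.\ has no universal multiplier).
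\end{itemize}
\end{theorem}

Both thresholds come from one formula. Define the \emph{index} and the \emph{defect} of $(z,y)$ by
\[
\ind(z,y):=\dim K(z,y),\qquad \df(z,y):=\sup_{\lambda\in K(z,y)}\dim M(z,\lambda),
\]
where $\dim$ is the dimension of the affine hull. For integers $j,d\geq1$ and $z\in S$ put
\[
\Sigma_{j,d}(z):=\{y\in\overline{W(z)}:\ind(z,y)\geq j,\ \df(z,y)\geq d\},\qquad
E_{j,d}:=\{z\in S:\Sigma_{j,d}(z)\neq\emptyset\}.
\]
We write $\HH^s$ for Hausdorff measure and $\dim_H$ for Hausdorff dimension.

\begin{theorem}\label{thm:dim}
Let $Z=\R^m$, $1\leq j\leq p$ and $1\leq d\leq m$.
\begin{itemize}
\item[(i)] If $j<p$, then
\[
\HH^{\,m-d+(p-j)/2}(E_{j,d})=0.
\]
The set $E_{p,d}$ has $\sigma$-finite $\HH^{m-d}$ measure.
\item[(ii)] If $p-j>2d$, then $\HH^{p-j-2d}(\Sigma_{j,d}(z))=0$ for almost every $z\in S$.
\item[(iii)] These exponents are sharp for all $m,p,j,d$. If $p-j\leq2d$, there is a program with $\dim_HE_{j,d}=m-d+(p-j)/2$. If $p-j>2d$, there is a program with $S=\R^m$ and $\dim_H\Sigma_{j,d}(z)\geq p-j-2d$ for every $z$.
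\end{itemize}
\end{theorem}

For $p=1$, statement (i) is the Anderson--Klee bound. We also obtain an envelope theorem for the whole efficient frontier (Corollary \ref{cor:env}), and a dual statement in which weights and right-hand sides exchange roles (Corollary \ref{cor:weights}).

The closest earlier work concerns differences of convex (d.c.) functions. The singular points of a convex function lie on countably many d.c.\ surfaces \cite{Zajicek}, and Morse--Sard theorems for d.c.\ maps of one and two variables are due to Landis, Pavlica and Zaj\'i\v{c}ek \cite{PZ1,Pavlica}. These results offer another route to the upper bounds when $m=1$ and $p\leq3$. Pavlica and Zaj\'i\v{c}ek \cite{PZ2} also connected d.c.\ functions with the segments and balls in a convex surface, including those parallel to a fixed subspace, a topic that goes back to Larman and Rogers \cite{LR}. Corollary \ref{cor:weights} is of that kind, and we claim no priority for its low-dimensional cases. Our proof applies Minty's parametrization \cite{Minty} to a sum of normal vectors and then uses a covering lemma. That lemma is a variant, for maps which are only Lipschitz, of the second order Sard theorems of Federer \cite[3.4.3]{Federer}, Bates \cite{Bates} and Moreira \cite{Moreira}. The set function in its proof is taken from Haj{\l}asz, Korobkov and Kristensen \cite{HKK}. Our examples start from Whitney's idea \cite{Whitney} of a function with many critical values.

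The paper is arranged as follows. Section \ref{sec:prelim} expresses the two properties in Theorem \ref{thm:main} through the index and the defect. Section \ref{sec:sard} proves the geometric estimate on which the positive results rest. Section \ref{sec:generic} deduces statements (i) and (ii) of both theorems and the two corollaries. Section \ref{sec:sharp} proves statement (iii) of both theorems.

\section{Preliminaries and Notations}\label{sec:prelim}

The letter $c$ stands for a positive constant which may change from line to line. The Euclidean norm of a vector and the outer Lebesgue measure of a set are both written $|\cdot|$. A point $y\in W(z)$ is a positive properly minimal point of $(P(z))$ if some $\lambda\in K(z,y)$ is strictly positive on $Y_+\setminus\{0\}$.

The graph of the upper image map $z\mapsto W(z)+Y_+$ is the convex set
\[
G:=\{(g(x),f(x)):x\in\Omega\}+Z_+\times Y_+ .
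\]
For $(z,y)\in\overline G$ we consider the convex cone
\[
N(z,y):=\{(\mu,\lambda)\in Z^*\times Y^*:\mu(z'-z)+\lambda(y'-y)\geq0\ \text{ for all }(z',y')\in G\}
\]
and the Lagrange process
\[
L_{z,y}(u):=\{v\in Y:\mu(u)\leq\lambda(v)\ \text{ for all }(\mu,\lambda)\in N(z,y)\}.
\]
For $z\in S$ and $y\in W(z)$ this is the process of \cite[Definition 3.7]{GM1} for the constraint map $g-z$, by \cite[Lemmas 3.3 and 3.6]{GM1}.

For a weight $\lambda$ let $V(z,\lambda):=\inf\{\lambda(y):y\in W(z)\}$, a convex function of $z$. Suppose that $z\in S$ and that $V(z,\lambda)$ is finite. By definition, $M(z,\lambda)$ consists of the $\mu\in Z^*$ which are non-negative on $Z_+$ and satisfy $\inf_{x\in\Omega}[\lambda(f(x))+\mu(g(x)-z)]=V(z,\lambda)$. Equivalently,
\begin{equation}\label{eq:M}
M(z,\lambda)=\{\mu\in Z^*:V(z',\lambda)\geq V(z,\lambda)-\mu(z'-z)\ \text{ for all }z'\in Z\}.
\end{equation}
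This set is non-empty by the scalar multiplier theorem \cite[Section 8.3]{Luenberger}. Also $M(z,0)=\{0\}$, since $V(\cdot,0)$ vanishes on the open set $S$.

\begin{lemma}\label{lem:basic}
Fix $z\in S$ and $y\in\overline{W(z)}$. The following statements hold.
\begin{itemize}
\item[(i)] $N(z,y)=\{(\mu,\lambda):\lambda\in K(z,y),\ \mu\in M(z,\lambda)\}$.
\item[(ii)] If $\ind(z,y)\leq2$ or $\df(z,y)=0$, there is a universal multiplier at $(z,y)$.
\item[(iii)] $L_{z,y}$ is of operator type if and only if $\df(z,y)=0$. Otherwise it has no linear selection.
\item[(iv)] If $y\in\Sigma_{j,d}(z)$, then $N(z,y)$ contains $j+d$ linearly independent elements whose components in $Y^*$ span a space of dimension $j$.
\end{itemize}
\end{lemma}

\begin{proof}
We write $K$, $N$ and $L$ for $K(z,y)$, $N(z,y)$ and $L_{z,y}$.

(i) If $(\mu,\lambda)\in N$, then $\lambda$ is a weight, because $G+\{0\}\times Y_+=G$. For a weight $\lambda$, the relation $(\mu,\lambda)\in N$ says that $V(z',\lambda)+\mu(z'-z)\geq\lambda(y)$ for all $z'$. We always have $\lambda(y)\geq V(z,\lambda)$, and the choice $z'=z$ forces equality. Now apply \eqref{eq:M}.

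(ii) Let $\lambda_1,\dots,\lambda_k\in K$ be a basis of the span of $K$. Choose $\mu_i\in M(z,\lambda_i)$ and $y_i\in Y$ with $\lambda_i(y_l)=\delta_{il}$. Put $Tu:=\sum_i\mu_i(u)y_i$, so that $\lambda_i\circ T=\mu_i$.

The convex cone $K$ is closed, and it is pointed because $Y_+$ has interior points. If $k\leq2$ we may therefore choose the basis so that it generates $K$ as a cone. Since $N$ is a convex cone, $(\lambda\circ T,\lambda)\in N$ for all $\lambda\in K$.

Suppose now that $\df(z,y)=0$, and let $(\mu,\lambda)\in N$ with $\lambda=\sum_it_i\lambda_i$. Take $t\geq\max_i|t_i|$. Both $\mu+t\sum_i\mu_i$ and $\sum_i(t+t_i)\mu_i$ are multipliers for the weight $\sum_i(t+t_i)\lambda_i\in K$. They must coincide, so $\mu=\lambda\circ T$.

(iii) If $\df(z,y)=0$, we have just seen that $N=\{(\lambda\circ T,\lambda):\lambda\in K\}$. Hence
\[
L(u)=\{v:\lambda(v-Tu)\geq0\text{ for all }\lambda\in K\}=Tu+L(0).
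\]
Conversely, let $T$ be linear with $Tu\in L(u)$ for all $u$, as happens when $L$ is of operator type. For $(\mu,\lambda)\in N$ we get $\mu\leq\lambda\circ T$ on $Z$, so $\mu=\lambda\circ T$. Thus $\df(z,y)=0$.

(iv) Choose $\lambda_1\in K$ and affinely independent $\mu_0,\dots,\mu_d\in M(z,\lambda_1)$. As $d\geq1$, we have $\lambda_1\neq0$. Extend it to linearly independent $\lambda_1,\dots,\lambda_j\in K$ and pick $\mu_i'\in M(z,\lambda_i)$. The elements $(\mu_0,\lambda_1),\dots,(\mu_d,\lambda_1),(\mu_2',\lambda_2),\dots,(\mu_j',\lambda_j)$ are as required.
\end{proof}

\begin{remark}
Let $z\in S$ and $y=f(x_0)$ with $g(x_0)\leq z$. The unconstrained program of \cite{GM1} has the set of values $\bigcup_{x\in\Omega}[f(x)+L_{z,y}(g(x)-z)]$. This set equals $y+L_{z,y}(0)$: one inclusion follows from the definition of $N(z,y)$, and the other by taking $x=x_0$. A universal multiplier $T$ satisfies $f(x)+T(g(x)-z)\in y+L_{z,y}(0)$ for all $x\in\Omega$. So its Lagrangian excludes every improvement of $y$ that the process excludes.
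\end{remark}

\section{A Sard Theorem for Normal Cones}\label{sec:sard}

The aim of this section is to estimate the set of points at which the situation of Lemma \ref{lem:basic} (iv) occurs. No order is involved. Fix a closed convex set $C\subset\R^m\times\R^p$ and integers $1\leq j\leq p$ and $1\leq d\leq m$. Put
\[
r:=m-d,\qquad q:=p-j,\qquad n:=r+q.
\]
Let $\pi$ be the projection onto $\R^m$. A \emph{normal} at $\xi\in C$ is a vector $\nu$ with $\nu\cdot(\xi'-\xi)\geq0$ for all $\xi'\in C$.

\begin{definition}
We denote by $D_{j,d}(C)$ the set of points of $C$ having $j+d$ linearly independent normals whose components in $\R^p$ span a space of dimension at most $j$.
\end{definition}

The span of such normals contains a $d$-dimensional subspace of $\R^m\times\{0\}$. The first lemma turns this into a second order flatness property of $\pi$ on $D_{j,d}(C)$.

\begin{lemma}\label{lem:param}
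The set $D_{j,d}(C)$ is a countable union of images of Lipschitz maps $(\zeta,\eta):A\to\R^m\times\R^p$, defined on bounded sets $A\subset\R^n$, each with the following property. There are a constant $c$ and $r$-dimensional subspaces $R(w)\subset\R^m$, $w\in A$, such that
\begin{equation}\label{eq:flat}
\dist\bigl(\zeta(w')-\zeta(w),R(w)\bigr)\leq c|w'-w|^2\qquad\text{for all }w,w'\in A.
\end{equation}
\end{lemma}

\begin{proof}
Put $k:=j+d$. For each $\xi\in D_{j,d}(C)$ fix $k$ normals as in the definition and let $U(\xi)$ be their span. There is a $k$-dimensional coordinate subspace $H$ such that the orthogonal projection onto $H$ is injective on $U(\xi)$. It maps the cone generated by the $k$ normals onto a cone with interior points in $H$. The latter contains a basis $a_1,\dots,a_k$ of $H$ with rational coordinates. Hence $U(\xi)$ has a basis of normals of the form
\[
\nu_i(\xi)=a_i+b_i(\xi),\qquad b_i(\xi)\in H^\perp.
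\]
Split $D_{j,d}(C)$ into countably many pieces according to $H$, the vectors $a_i$, and an integer bound for $|\xi|$ and all $|b_i(\xi)|$. Fix one piece and identify $H^\perp$ with $\R^n$.

Write the points of the piece as $\xi=s+t$ with $s\in H$ and $t\in H^\perp$, and define
\[
b:=\sum_ib_i(\xi),\qquad w:=t-b.
\]
The values of $w$ form a bounded set $A$. Let $\xi'$ be a second point of the piece, and mark its data with primes. The numbers $\alpha_i:=\nu_i(\xi)\cdot(\xi'-\xi)$ and $\alpha_i':=\nu_i(\xi')\cdot(\xi-\xi')$ are non-negative, and $\alpha_i+\alpha_i'=-(b_i'-b_i)\cdot(t'-t)$. Therefore
\[
|w'-w|^2=|t'-t|^2+|b'-b|^2+2\sum_i(\alpha_i+\alpha_i').
\]
It follows that
\begin{equation}\label{eq:minty}
|t'-t|\leq|w'-w|,\qquad 0\leq\alpha_i\leq|w'-w|^2\quad(1\leq i\leq k).
\end{equation}
Moreover $a_i\cdot(s'-s)=\alpha_i-b_i\cdot(t'-t)$. Since $A$ and the $b_i$ are bounded and the $a_i$ form a basis of $H$, we get $|s'-s|\leq c|w'-w|$. So $\xi=(\zeta(w),\eta(w))$ is a well defined Lipschitz function of $w\in A$.

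Choose an $r$-dimensional subspace $R(w)\subset\R^m$ with $R(w)^\perp\times\{0\}\subset U(\xi)$. For a unit vector $\mu\in R(w)^\perp$ write $(\mu,0)=\sum_i\theta_i\nu_i(\xi)$. Projecting onto $H$ gives $|\sum_i\theta_ia_i|\leq1$, so $|\theta_i|\leq c$. By \eqref{eq:minty},
\[
|\mu\cdot(\zeta(w')-\zeta(w))|=\Bigl|\sum_i\theta_i\alpha_i\Bigr|\leq c|w'-w|^2,
\]
which is \eqref{eq:flat}.
\end{proof}

In the next lemma no regularity of $w\mapsto R(w)$ is assumed.

\begin{lemma}\label{lem:cover}
Let $A\subset\R^n$ be bounded and let $\zeta:A\to\R^m$ be a Lipschitz map satisfying \eqref{eq:flat}. Let $\sigma\geq0$ and $s>r$ satisfy $\sigma+2s=n+r$. Then for every $\varepsilon>0$ there are countably many sets $B_i\subset A$ covering $A$, and positive numbers $\alpha_i\geq\diam B_i$ and $\beta_i\geq\diam\zeta(B_i)$, such that $\sum_i\alpha_i^\sigma\beta_i^s<\varepsilon$.
\end{lemma}

\begin{proof}
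Note that $n>r$. Extend $\zeta$ to a Lipschitz map on $\R^n$. By compactness of the Grassmannian, \eqref{eq:flat} passes to $\overline A$, so we assume that $A$ is compact. For $B\subset A$ let $\Phi(B)$ be the infimum of $\sum_i\alpha_i^\sigma\beta_i^s$ over all covers of $B$ of the stated kind. The function $\Phi$ is monotone and countably subadditive. We must show that $\Phi(A)=0$.

\emph{Step 1: null sets.} Let $w\in B\subset A$ with $\diam B\leq\rho\leq1$. By \eqref{eq:flat}, $\zeta(B)$ lies in a box with $r$ sides of length $c\rho$, along any given orthonormal basis of $R(w)$, and $m-r$ sides of length $c\rho^2$. This box is covered by $c\rho^{-r}$ cubes of diameter $\rho^2$. Taking their preimages in $B$ gives $\Phi(B)\leq c\rho^{-r+\sigma+2s}=c\rho^n$. Covering an arbitrary set by small cubes, we obtain
\begin{equation}\label{eq:ac}
\Phi(B)\leq c|B|\qquad\text{for all }B\subset A.
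\end{equation}

It thus suffices to treat the density points $w$ of $A$ at which $\zeta$ is differentiable. At such a point every unit vector is a limit of vectors $(w'-w)/|w'-w|$ with $w'\in A$ and $w'\to w$. Hence \eqref{eq:flat} shows that the range of $D\zeta(w)$ is contained in $R(w)$. Let $A'$ and $A''$ be the sets of these points where the rank is less than $r$ and equal to $r$, respectively.

\emph{Step 2: $\Phi(A')=0$.} Fix $0<\delta<1/2$ and $w\in A'$. Choose a unit vector $e\in R(w)$ orthogonal to the range of $D\zeta(w)$. For some $0<\rho_w\leq\delta$ we have $|e\cdot(\zeta(w')-\zeta(w))|\leq\delta\rho_w$ on the ball $B(w,\rho_w)$. So one long side of the box in Step 1 can be shortened to $2\delta\rho_w$, which is still at least $\rho_w^2$. This gives
\[
\Phi(A\cap B(w,\rho_w))\leq c\,\delta\rho_w^n,
\]
with $c$ independent of $w$ and $\delta$. By the Vitali covering lemma, countably many of these balls cover $A'$ while the concentric balls of radius $\rho_w/5$ are disjoint. All of them lie in a fixed bounded set, so $\Phi(A')\leq c\delta$. Now let $\delta\to0$.

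\emph{Step 3: coordinates on $A''$.} We claim that, up to a null set, $A''$ is a countable union of compact sets, each of which becomes, after a bi-Lipschitz change of variables, a compact set $A_0\subset\R^r\times\R^{n-r}$ on which
\begin{equation}\label{eq:aniso}
|\zeta(a',b')-\zeta(a,b)|\leq c\bigl(|a'-a|+|b'-b|^2\bigr).
\end{equation}
For $r=0$ this follows from \eqref{eq:flat}, so let $r>0$. Outside a set of arbitrarily small measure, a Lipschitz map and its derivative coincide with a $C^1$ map and its derivative \cite[Section 6.6]{EG}. It is therefore enough to consider the part of $A''$ where $\zeta=\psi$ and $D\zeta=D\psi$ for a fixed $C^1$ map $\psi$. Near any point of this part, after permuting coordinates in $\R^m$ and $\R^n$, the map
\[
w\mapsto(a,b):=\bigl((\psi_1(w),\dots,\psi_r(w)),(w_{r+1},\dots,w_n)\bigr)
\]
is a $C^1$ diffeomorphism. Countably many such neighbourhoods suffice, and by inner regularity we may restrict ourselves to a compact subset of our set lying in one of them. Let $A_0$ be its image.

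In the new variables $\psi(a,b)=(a,h(a,b))$. At a point of $A_0$ the range of $D\psi$ equals the $r$-dimensional space $R(w)$ and contains the graph of $J:=\partial_ah(a,b)$. So $R(w)$ is that graph. As $J$ is bounded on $A_0$, \eqref{eq:flat} yields
\[
|h(a',b')-h(a,b)-J(a'-a)|\leq c\bigl(|a'-a|^2+|b'-b|^2\bigr)
\]
for points of $A_0$, and \eqref{eq:aniso} follows. The change of variables alters $\Phi$ and Lebesgue measure only by bounded factors. So \eqref{eq:ac} remains valid, and it is left to prove $\Phi(A_0)=0$ in the new variables.

\emph{Step 4: $\Phi(A_0)=0$.} Let $A_0(a):=\{b:(a,b)\in A_0\}$. Fix a positive integer $k$ and put $\delta:=1/k$. For $0<\rho<1$ consider the compact set
\[
A_\rho:=\{(a,b)\in A_0:\dist(b',A_0(a))\leq\delta\rho\text{ whenever }|b'-b|\leq\rho\}.
\]
If $b$ is a density point of $A_0(a)$, then $(a,b)\in A_\rho$ for all small $\rho$. By Fubini's theorem and dominated convergence, $|A_0\setminus A_\rho|\to0$ as $\rho\to0$.

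Take $(a,b),(a',b')\in A_\rho$ with $|a'-a|\leq\delta\rho^2$ and $|b'-b|\leq\rho$. Put $b_0:=b$, and for $1\leq i\leq k$ choose $b_i\in A_0(a)$ within distance $\delta\rho$ of $b+i\delta(b'-b)$. Then $|b_i-b_{i-1}|\leq3\delta\rho$ and $|b'-b_k|\leq\delta\rho$. Applying \eqref{eq:aniso} along the chain $(a,b_0),\dots,(a,b_k),(a',b')$, we get
\[
|\zeta(a',b')-\zeta(a,b)|\leq c\bigl(9k\delta^2\rho^2+\delta\rho^2+\delta^2\rho^2\bigr)\leq c\,\delta\rho^2 .
\]
The set $A_\rho$ is covered by $c(\delta\rho^2)^{-r}\rho^{r-n}$ products of a cube of diameter $\delta\rho^2$ in $\R^r$ and a cube of diameter $\rho$ in $\R^{n-r}$. Hence
\[
\Phi(A_\rho)\leq c(\delta\rho^2)^{-r}\rho^{r-n}\rho^\sigma(\delta\rho^2)^s=c\,\delta^{s-r},
\]
with $c$ independent of $\delta$ and $\rho$. By \eqref{eq:ac}, $\Phi(A_0)\leq c\delta^{s-r}+c|A_0\setminus A_\rho|$. We let $\rho\to0$ and then $k\to\infty$.
\end{proof}

We can now prove the main estimate.

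\begin{theorem}\label{thm:sard}
Let $D:=D_{j,d}(C)$. The following statements hold.
\begin{itemize}
\item[(i)] If $q>0$, then $\HH^{r+q/2}(\pi(D))=0$. If $q=0$, then $\pi(D)$ has $\sigma$-finite $\HH^r$ measure. In particular, $\pi(D)$ is Lebesgue null whenever $q\leq2d$.
\item[(ii)] If $q>2d$, then $\HH^{q-2d}(\{y:(z,y)\in D\})=0$ for almost every $z\in\R^m$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to consider one map $(\zeta,\eta)$ from Lemma \ref{lem:param}.

(i) If $q=0$, then $\zeta(A)$ is a Lipschitz image of a bounded subset of $\R^r$. If $q>0$, apply Lemma \ref{lem:cover} with $\sigma=0$ and $s=r+q/2$.

(ii) Apply Lemma \ref{lem:cover} with $\sigma=q-2d$, $s=m$ and $\varepsilon=2^{-l}$. Let $\chi_l(z)$ be the sum of $\alpha_i^\sigma$ over those $i$ with $z\in\overline{\zeta(B_i)}$. Then $\int\chi_l\leq c2^{-l}$, so $\chi_l(z)\to0$ for almost every $z$. The set $\eta(\zeta^{-1}(z))$ is covered by the sets $\eta(B_i)$ with $z\in\zeta(B_i)$, and the $\sigma$-th powers of their diameters add up to at most $c\chi_l(z)$. So this set is $\HH^\sigma$-null for almost every $z$.
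\end{proof}

\section{Generic Behaviour of the Lagrange Process}\label{sec:generic}

We return to the programs $(P(z))$. We first prove the positive statements of the introduction and then draw two consequences for sensitivity analysis.

\subsection{Generic Linearity}

\begin{proof}[Proof of Theorem \ref{thm:dim} (i) and (ii)]
By Lemma \ref{lem:basic} (iv), $y\in\Sigma_{j,d}(z)$ implies $(z,y)\in D_{j,d}(\overline G)$. Apply Theorem \ref{thm:sard}.
\end{proof}

The condition $q\leq2d$ in Theorem \ref{thm:sard} does not involve $m$. This allows us to pass to infinitely many constraints.

\begin{proposition}\label{prop:banach}
Let $Z$ be a separable Banach space, $1\leq j\leq p$ and $d\geq1$. If $p-j\leq2d$, then $E_{j,d}$ is negligible.
\end{proposition}

\begin{proof}
Let $Z_0\subset Z$ be a finite-dimensional subspace, fix Euclidean structures on $Z_0$ and $Y$, and let $l$ be a positive integer. Denote by $\Gamma=\Gamma(Z_0,l)$ the set of $z\in Z$ for which there are $y\in Y$, with $|y|\leq l$ and $(z,y)\in\overline G$, and $h_1,\dots,h_{j+d}\in N(z,y)$ of norm at most one, such that
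\begin{itemize}
\item the restrictions of the $h_i$ to $Z_0\times Y$ have Gram determinant at least $1/l$;
\item their restrictions to $\{0\}\times Y$ span a space of dimension at most $j$.
\end{itemize}
The set $\Gamma$ is closed. Indeed, given a convergent sequence in $\Gamma$, separability lets us pass to a subsequence along which the points $y$ converge and the functionals $h_i$ converge weak$^*$. All the conditions pass to the limit.

For $z\in Z$ let $C_z:=\{(u,y)\in Z_0\times Y:(z+u,y)\in\overline G\}$. The set $\{u\in Z_0:z+u\in\Gamma\}$ is empty if $\dim Z_0<d$, and otherwise it is contained in $\pi(D_{j,d}(C_z))$. By Theorem \ref{thm:sard} (i),
\begin{equation}\label{eq:slices}
\{u\in Z_0:z+u\in\Gamma\}\ \text{ is Lebesgue null in }Z_0\text{ for every }z\in Z.
\end{equation}
In particular $\Gamma$ is nowhere dense.

Let $Z_1\subset Z_2\subset\cdots$ be finite-dimensional subspaces with dense union. Finitely many linearly independent functionals on $Z\times Y$ remain independent on $Z_k\times Y$ for large $k$. So Lemma \ref{lem:basic} (iv) gives $E_{j,d}\subset\bigcup_{k,l}\Gamma(Z_k,l)$, and $E_{j,d}$ is meagre.

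Let $\gamma$ be a Gaussian measure with full support. Its Cameron--Martin space is dense in $Z$, and translation by its elements preserves $\gamma$-null sets \cite[Theorems 2.4.5 and 3.6.1]{Bogachev}. Choose the $Z_k$ inside this space. For $\Gamma=\Gamma(Z_k,l)$, Fubini's theorem and \eqref{eq:slices} give $\int_{Z_k}\gamma(\Gamma-u)\,du=0$. Hence $\gamma(\Gamma-u)=0$ for some $u\in Z_k$, and so $\gamma(\Gamma)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i) and (ii)]
(i) For $p\leq3$ the set $E_{1,1}$ is negligible by Proposition \ref{prop:banach}. A positive defect implies a positive index, because $M(z,0)=\{0\}$. So for $z\in S\setminus E_{1,1}$ all defects vanish, and Lemma \ref{lem:basic} (iii) applies.

(ii) For $p\leq2$, Lemma \ref{lem:basic} (ii) applies to every $z\in S$. For $3\leq p\leq5$ the set $E_{3,1}$ is negligible. If $z\in S\setminus E_{3,1}$, every $y$ has index at most two or defect zero, and the same lemma applies.
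\end{proof}

\begin{remark}
For any $p\geq2$, take $j=1$ and $d=\lfloor p/2\rfloor$ in Proposition \ref{prop:banach}. It follows that, for $z$ outside a negligible set, all defects are at most $\lfloor p/2\rfloor-1$, however many constraints there are. By Theorem \ref{thm:dim} (iii) this bound cannot be lowered.
\end{remark}

\subsection{Two Consequences for Sensitivity}

The function $V(z,\cdot)$ is, up to signs, the support function of the upper image $W(z)+Y_+$. The next result says that it is generically Fr\'echet differentiable in $z$ for the uniform norm, which corresponds to the Hausdorff distance between upper images.

\begin{corollary}\label{cor:env}
Let $Z=\R^m$ and $p\leq3$, and let $f(\Omega)$ be bounded. For all $z\in S$ outside a negligible set, every weight $\lambda$ has a unique multiplier $\mu_\lambda$, the map $\lambda\mapsto\mu_\lambda$ is continuous, and
\[
\sup_{|\lambda|\leq1}\bigl|V(z+u,\lambda)-V(z,\lambda)+\mu_\lambda(u)\bigr|=o(|u|)\qquad\text{as }u\to0,
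\]
the supremum being taken over weights.
\end{corollary}

\begin{proof}
Let $z\in S\setminus E_{1,1}$. Every weight attains its minimum on the compact set $\overline{W(z)}$, so its multiplier is unique. For $\lambda$ in a bounded set, the convex functions $V(\cdot,\lambda)$ are uniformly bounded on $S$, hence uniformly Lipschitz near $z$. The functions $V(z',\cdot)$ with $W(z')\neq\emptyset$ are uniformly Lipschitz too. Consequently, if $(z_k,\lambda_k)\to(z,\lambda)$ and $\mu_k\in M(z_k,\lambda_k)$, then $(\mu_k)$ is bounded, and by \eqref{eq:M} its cluster points lie in $M(z,\lambda)$. Thus $\mu_k\to\mu_\lambda$. In particular $\lambda\mapsto\mu_\lambda$ is continuous.

Now let $u_k\to0$, $\lambda_k\to\lambda$ and $\mu_k\in M(z+u_k,\lambda_k)$. Using \eqref{eq:M} at $z$ and at $z+u_k$, we obtain
\[
0\leq V(z+u_k,\lambda_k)-V(z,\lambda_k)+\mu_{\lambda_k}(u_k)\leq(\mu_{\lambda_k}-\mu_k)(u_k)=o(|u_k|).
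\]
The conclusion follows because the weights of norm at most one form a compact set.
\end{proof}

For a fixed feasible set, almost every weight selects at most one objective vector; see Klemenc and Scagliotti \cite{KS} for a general version without convexity. For convex programs with at most two constraints, the exceptional set of weights can be chosen independently of the right-hand side.

\begin{corollary}\label{cor:weights}
Let $Z=\R^m$ and $1\leq d\leq p$. The weights $\lambda$ for which
\[
\dim\{y\in\overline{W(z)}:\lambda(y)=V(z,\lambda)\}\geq d\quad\text{for some }z\in S
\]
form an $\HH^{p-d+m/2}$-null set. In particular, if $m\leq2$, almost every weight has at most one optimal objective vector for every $z\in S$.
\end{corollary}

\begin{proof}
Consider the closed convex cone
\[
C:=\{(\lambda,(\mu,t))\in\R^p\times\R^{m+1}:\lambda(y')+\mu(z')+t\geq0\ \text{ for all }(z',y')\in\overline G\}.
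\]
Let $\lambda$ and $z$ be as in the statement, and let $y_0,\dots,y_d$ be affinely independent optimal vectors. Pick $\mu\in M(z,\lambda)$ and put $t:=-\mu(z)-V(z,\lambda)$. Then $(\lambda,(\mu,t))\in C$, and the inequalities indexed by $(z,y_i)$ are equalities at this point. So the $d+1$ linearly independent vectors $(y_i,(z,1))$ are normals there, and their components in $\R^{m+1}$ span a line. Thus $\lambda\in\pi(D_{1,d}(C))$. Apply Theorem \ref{thm:sard} (i) with $(p,m+1)$ in place of $(m,p)$.
\end{proof}

\section{Sharpness of the Results}\label{sec:sharp}

In this section we build programs which attain all the bounds in Theorems \ref{thm:main} and \ref{thm:dim}. We start with a map of Whitney type. We then turn its graph into a set of singular points of a convex function, with subdifferentials of a prescribed shape.

We use the mass distribution principle: a set has Hausdorff dimension at least $s$ if it carries a probability measure that gives every small set $B$ a mass of at most $c(\diam B)^s$.

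\begin{lemma}\label{lem:whitney}
Let $q\geq0$ and $d\geq1$. There are a non-empty compact set $\Delta\subset\R^q$ and a continuous map $\varphi:\Delta\to[0,1]^d$ such that
\begin{itemize}
\item[(i)] $|\varphi(\tau')-\varphi(\tau)|=o(|\tau'-\tau|^2)$ uniformly as $|\tau'-\tau|\to0$;
\item[(ii)] if $q\leq2d$, then $\dim_H\varphi(\Delta)\geq q/2$;
\item[(iii)] if $q>2d$, then $\dim_H\varphi^{-1}(a)\geq q-2d$ for every $a\in[0,1]^d$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $q=0$ is trivial. For $q\geq1$ let $\Delta$ consist of the points
\[
\tau=\sum_{k\geq1}2^{-k}\Bigl(1+\frac1k\Bigr)\omega_k,\qquad\omega_k\in\{0,1\}^q.
\]
If two sequences $(\omega_k)$ first differ at the index $k$, the corresponding points satisfy
\[
|\tau'-\tau|\geq2^{-k}\Bigl(1+\frac1k\Bigr)-2^{-k}\Bigl(1+\frac1{k+1}\Bigr)=\frac{2^{-k}}{k(k+1)}=:\delta_k.
\]
In particular $\tau$ determines its sequence.

Let $n_k:=2d+1$ if $k$ is a perfect square and $n_k:=2d$ otherwise. Turn $\omega_k$ into a binary word of length $n_k$, by deleting its last digits if $q>n_k$ and by appending zeros if $q<n_k$. Concatenate these words, cut the resulting sequence into consecutive blocks $\theta_1,\theta_2,\ldots\in\{0,1\}^d$, and put $\varphi(\tau):=\sum_i2^{-i}\theta_i$.

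(i) The first $k$ words contain $2dk+\lfloor\sqrt k\rfloor$ digits. So if two sequences first differ at the index $k$, then $|\varphi(\tau')-\varphi(\tau)|\leq c\,2^{-2k-\sqrt k/d}=o(\delta_k^2)$. This also proves continuity.

(ii) Here no digit is deleted. Choose all digits of the $\omega_k$ independently and uniformly, and consider the law of $\varphi(\tau)$. A set of diameter at most $2^{-i}$ is compatible with at most $c$ choices of $(\theta_1,\dots,\theta_i)$. For $i=2k+\lceil\sqrt k\rceil$ these blocks determine $\omega_1,\dots,\omega_k$, so such a set has mass at most $c2^{-qk}$. The mass distribution principle applies for every $s<q/2$.

(iii) Here no zeros are appended, so every sequence $(\theta_i)$ occurs. Fix one that represents $a$. This leaves $q-n_k$ free digits in $\omega_k$. Choosing them independently and uniformly gives a probability measure on $\varphi^{-1}(a)$. A set of diameter less than $\delta_k$ is compatible with at most one choice of $(\omega_1,\dots,\omega_k)$, so its mass is at most $2^{-(q-2d)k+\sqrt k}$. The principle applies for every $s<q-2d$.
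\end{proof}

By (i) we can fix $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
|\varphi(\tau')-\varphi(\tau)|<\kappa|\tau'-\tau|^2\qquad\text{for distinct }\tau,\tau'\in\Delta.
\end{equation}

\begin{lemma}\label{lem:F}
Let $q\geq0$ and $d,j\geq1$, and let $Q$ be a non-empty compact convex subset of the unit ball of $\R^d\times\R^{j-1}$. There are a Lipschitz convex function $F$ on $\R^d\times\R^q\times\R^{j-1}$ and a set $\Xi\subset\R^d\times\R^q$ such that
\begin{itemize}
\item[(i)] for $(a,t)\in\Xi$, the subdifferential $\partial F(a,t,0)$ is a translate of a positive multiple of $\{(\alpha,0,\beta):(\alpha,\beta)\in Q\}$;
\item[(ii)] if $q\leq2d$, the projection of $\Xi$ onto $\R^d$ is non-empty and has Hausdorff dimension at least $q/2$;
\item[(iii)] if $q>2d$, then $\dim_H\{t:(a,t)\in\Xi\}\geq q-2d$ for every $a\in\R^d$.
\end{itemize}
\end{lemma}

\begin{proof}
Define a Lipschitz convex function by
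\[
F_0(a,t,w):=\max_{\tau\in\Delta,\ (\alpha,\beta)\in Q}\bigl[\kappa(2\tau\cdot t-|\tau|^2)+\alpha\cdot(a-\varphi(\tau))+\beta\cdot w\bigr].
\]
At a point $(\varphi(\tau_0),\tau_0,0)$ with $\tau_0\in\Delta$ the bracket equals
\[
\kappa|\tau_0|^2-\kappa|\tau-\tau_0|^2+\alpha\cdot(\varphi(\tau_0)-\varphi(\tau)).
\]
By \eqref{eq:kappa} it is maximal exactly when $\tau=\tau_0$, with $(\alpha,\beta)$ arbitrary. The subdifferential of the maximum of a compact family of affine functions is the convex hull of the active gradients. Hence
\[
\partial F_0(\varphi(\tau_0),\tau_0,0)=\{(\alpha,2\kappa\tau_0,\beta):(\alpha,\beta)\in Q\}.
\]
If $q\leq2d$ we take $F:=F_0$ and $\Xi:=\Xi_0$, where $\Xi_0:=\{(\varphi(\tau),\tau):\tau\in\Delta\}$.

If $q>2d$ we glue translates of $F_0$. Let $\chi\geq0$ be a smooth function, compactly supported in an open ball $B$ and equal to one near $\Xi_0\times\{0\}$. Then $\chi F_0+c|\cdot|^2$ is convex for some $c$. Indeed, let $\widetilde F$ be a mollification of $F_0$ at a scale less than one. The Hessian of $\chi\widetilde F$ is $\chi D^2\widetilde F\geq0$ plus terms that involve only $\widetilde F$, $\nabla\widetilde F$ and derivatives of $\chi$. These terms are bounded independently of the scale, and we pass to the limit.

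Let $(a_i)$ enumerate $\mathbb{Z}^d$. Choose $t_i\in\R^q$ so that, with $x_i:=(a_i,t_i,0)$, the balls $x_i+B$ are at mutual distance at least one. Put
\[
F(x):=\sqrt{1+|x|^2}+\sum_i\varepsilon_i(\chi F_0)(x-x_i),\qquad \Xi:=\bigcup_i\bigl((a_i,t_i)+\Xi_0\bigr).
\]
The Hessian of the first term is uniformly positive definite on each ball. So we can choose $0<\varepsilon_i\leq1$ for which $F$ is convex on each $x_i+B$. Then $F$ is locally convex, hence convex, and it is Lipschitz. Statement (i) holds because the first term is smooth and $\chi=1$ near $\Xi_0\times\{0\}$. Statement (iii) follows from Lemma \ref{lem:whitney} (iii), since the cubes $a_i+[0,1]^d$ cover $\R^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim} (iii) and Theorem \ref{thm:main} (iii)]
Put $q:=p-j$. Apply Lemma \ref{lem:F} to a set $Q$ with non-empty interior, and let $\ell\geq1$ be a Lipschitz constant of $F$. Write
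\[
z=(a,b)\in\R^d\times\R^{m-d}=Z,\qquad y=(t,w,s)\in\R^q\times\R^{j-1}\times\R=Y.
\]
Let $Z_+:=\R^m_+$. Let $Y_+$ be generated by a basis of $Y$ lying in the open cone $\{s>\ell|(t,w)|\}$; in that basis $Y_+$ is $\R^p_+$. With $\mathbf{1}:=(1,\dots,1)\in\R^m$, define
\begin{equation}\label{eq:program}
\Omega:=\{(z,y):s\geq F(a,t,w)-\ell\,\mathbf{1}\cdot z\},\qquad f(z,y):=y,\qquad g(z,y):=z.
\end{equation}
The choice of $\ell$ gives $\Omega+Z_+\times Y_+=\Omega$. Thus $G=\Omega$, $W(z)=\{y:(z,y)\in\Omega\}$ and $S=\R^m$.

At a boundary point $(z,y)$ of $\Omega$, the cone $N(z,y)$ consists of the non-negative multiples of the pairs
\[
\bigl(\ell\mathbf{1}-(\alpha,0),\ (-\theta,-\beta,1)\bigr),\qquad(\alpha,\theta,\beta)\in\partial F(a,t,w).
\]
As $|(\theta,\beta)|\leq\ell$, the weights $(-\theta,-\beta,1)$ are strictly positive on $Y_+\setminus\{0\}$. So $y$ is a positive properly minimal point of $(P(z))$.

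Call a boundary point \emph{special} if $(a,t)\in\Xi$ and $w=0$. By Lemma \ref{lem:F} (i), at a special point the pairs above are exactly
\begin{equation}\label{eq:special}
\bigl(\mu_0-\varepsilon(\alpha,0),\ \lambda_0-\varepsilon(0,\beta,0)\bigr),\qquad(\alpha,\beta)\in Q,
\end{equation}
for some $\varepsilon>0$, some $\mu_0$, and some $\lambda_0$ with last coordinate one. Since $Q$ has interior points, Lemma \ref{lem:basic} (i) gives $\ind(z,y)=j$ and $\df(z,y)=d$.

If $q\leq2d$, it follows that $E_{j,d}$ contains the product of the projection of $\Xi$ with $\R^{m-d}$. Hence $\dim_HE_{j,d}\geq q/2+m-d$, and equality holds by Theorem \ref{thm:dim} (i). If $q>2d$, then for every $z=(a,b)$ the projection of $\Sigma_{j,d}(z)$ onto $\R^q$ contains $\{t:(a,t)\in\Xi\}$. Hence $\dim_H\Sigma_{j,d}(z)\geq q-2d$. This proves Theorem \ref{thm:dim} (iii).

For $p\geq4$ take $j=d=1$. Then $q>2d$, so there is a special point above every $z$. Its defect is one, and by Lemma \ref{lem:basic} (iii) its Lagrange process is not of operator type.

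For $p\geq6$ take $j=3$, $d=1$, and the tetrahedron
\[
Q:=\tfrac12\operatorname{conv}\{(\beta_1\beta_2,(\beta_1,\beta_2)):\beta_1,\beta_2\in\{-1,1\}\}.
\]
Again $q>2d$, so there is a special point above every $z$. By \eqref{eq:special}, a universal multiplier there would give an affine function $\alpha(\cdot)$ on the square $[-\frac12,\frac12]^2$ with $(\alpha(\beta),\beta)\in Q$ for all $\beta$. Only one point of $Q$ lies above each vertex of the square. So $\alpha$ would equal $\frac12$ at both ends of one diagonal and $-\frac12$ at both ends of the other. This gives two different values at the centre, a contradiction.
\end{proof}

The failure for four objectives also occurs with $C^2$ constraint functions and no set constraint.

\begin{example}
Take $q=3$ and $d=1$ in Lemma \ref{lem:whitney}. By statement (i) of that lemma and Whitney's extension theorem, $\varphi$ extends to a compactly supported $C^2$ function on $\R^3$ whose gradient vanishes on $\Delta$. Enlarge $\kappa$ so that $\kappa|t|^2\pm\varphi(t)$ are convex. Let $\Omega=Y=\R^3\times\R$, let $f$ be the identity, let $Z_+=\R^2_+$, and put
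\[
g(t,s):=\bigl(\kappa|t|^2+\varphi(t)-s,\ \kappa|t|^2-\varphi(t)-s\bigr).
\]
Let $Y_+$ be generated by a basis so close to $(0,1)$ that all $\lambda_\tau:=(-2\kappa\tau,1)$, $\tau\in\Delta$, are strictly positive on $Y_+\setminus\{0\}$. Here $S=\R^2$. If $0\leq z_1-z_2\leq2$, choose $\tau\in\Delta$ with $2\varphi(\tau)=z_1-z_2$. At $y:=(\tau,\kappa|\tau|^2-(z_1+z_2)/2)$ both constraints are active and both have gradient $-\lambda_\tau$. So $\lambda_\tau\in K(z,y)$, and both $(1,0)$ and $(0,1)$ belong to $M(z,\lambda_\tau)$. Thus $E_{1,1}$ contains a whole strip.
\end{example}

Finally, the bound $m\leq2$ in Corollary \ref{cor:weights} is also sharp.

\begin{example}
With $q=3$ and $d=1$ again, define
\[
F(z,w):=\max_{\tau\in\Delta}\bigl[\kappa(2\tau\cdot z-|\tau|^2)+\varphi(\tau)w\bigr],\qquad(z,w)\in\R^3\times\R.
\]
Form the program \eqref{eq:program} from this function, with three constraints and the two objectives $y=(w,s)$. For $\tau\in\Delta$ we have $F(\tau,w)\geq\kappa|\tau|^2+\varphi(\tau)w$, and by \eqref{eq:kappa} equality holds when $|w|\leq1$. So for the right-hand side $z=\tau$, the weight $(-\varphi(\tau),1)$ has a segment of optimal objective vectors. Since $\varphi(\Delta)=[0,1]$, the positive multiples of these weights fill a set with non-empty interior.
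\end{example}

\end{document}
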